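# Is Masking Enough? The Limits of Label Splitting on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The label trick trains a graph model that reads its own training labels by hiding some of them and predicting the hidden ones. Wang et al. (2021b) showed that, for a linear model, this amounts to a leave-one-out fit plus a regularizer. We ask whether the trained weights are nearly as good on the test nodes as the best weights of the same model. They need not be, whatever the masking rate. On a stochastic block model with three propagation steps, the best weights have vanishing test error, while the label trick does asymptotically no better than predicting zero. A weighted example defeats even splitting rules that know all the labels. The failure is due to the training method. With $n$ nodes, $d$ features and $c$ label channels, a different learner has excess test error $O((d+c^2\log n)/n)$ for every propagation matrix and every bounded labeling. This is minimax optimal when $d\ge c^2\log n$. If the labels enter nonlinearly, two trainable weights can already force excess error $\Omega(n^{-1/3})$ on every learner.

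## 1 Introduction

In node property prediction, the observed labels can serve both as targets and as inputs to be propagated. A model that uses them in both ways may learn to copy each input label to its own output. The usual remedy is the *label trick* (Shi et al., 2020; Wang et al., 2021a), which hides a random part of the training labels and evaluates the loss only there.

Wang et al. (2021b) analyzed this method for linear propagation. Under squared loss, its objective equals a *self-excluded* loss, in which each node is predicted from all other training labels, plus a penalty governed by the splitting probability $\alpha$. Under cross-entropy, they showed that the self-excluded loss is a lower bound.

These results describe the objective and leave the quality of its minimizer open. Does some $\alpha$ always give nearly the best test error available to the model? If not, would a better splitting rule do so? Can any learner do so without assumptions on the graph? We answer these questions through two contributions.

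- **Splitting can lose the entire signal.** On a stochastic block model, the label trick fails for all $\alpha$ simultaneously, and so does its deterministic version (Theorem 1). On a weighted graph, the same holds for arbitrary splitting rules (Theorem 2).
- **The signal can be recovered on every graph.** We modify self-exclusion so that, when a label is removed, the test predictions are held approximately fixed instead of the weights. This attains the rate of ordinary linear regression, up to an additive $c^2\log n/n$ (Theorem 3). No learner achieves such a rate for general nonlinear models (Theorem 4).

## 2 Background

A graph on $n\ge2$ nodes has symmetric normalized adjacency matrix $S$, features $X\in\mathbb R^{n\times d}$, and labels $Y\in\mathbb R^{n\times c}$ with rows $y_i^\top$. The labels are arbitrary and fixed. They lie in a known finite subset of the unit ball, whose size plays no role in our bounds. When $c=1$ we write $y$ for $Y$. For a node set $A$, the matrix $Y_A$ keeps the rows in $A$ and zeroes the others.

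The training set $T$ contains each node independently with probability $1/2$. A learner sees the graph, $X$, $T$ and $Y_T$.

### 2.1 The Linear Model and Its Test Error

Given a propagation matrix $P$, the model of Wang et al. (2021b) is

$$f(Y_A;W)=PXW_x+PY_AW_y,\qquad W=(W_x,W_y). \tag{1}$$

At inference it receives $Y_T$. Its test error and excess error are

$$R(W)=\frac2n\sum_{i\notin T}\|y_i-f(Y_T;W)_i\|^2,\qquad \mathcal E(W)=R(W)-\min_{W'}R(W').$$

The benchmark thus uses all training labels as input and chooses its weights with knowledge of the test labels. For $\pm1$ labels, $R(0)=1+o(1)$ with probability tending to one.

### 2.2 Splitting the Training Labels

**Definition 1.** A *splitting rule* is a probability distribution on triples $(i,A,s)$ with $i\in T$, $A\subseteq T\setminus\{i\}$ and $s>0$. It may depend on the graph, on $T$ and on all labels. Its objective under a loss $\ell$ is

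$$\mathcal L(W)=\mathbb E\,\ell\big(y_i,f(sY_A;W)_i\big).$$

The rule is *unbiased* if $i$ is uniform on $T$ and $\mathbb E[s\mathbf 1_A\mid i]=\mathbf 1_{T\setminus\{i\}}$.

The rescaled label trick of Wang et al. is the unbiased rule that puts each other training node in $A$ with probability $\alpha$ and uses $s=1/\alpha$. Their objective is $(1-\alpha)|T|\mathcal L$. The rule with $\alpha=1$ is their deterministic label trick.

### 2.3 Earlier Counterexamples and Guarantees

Prokhorenkova et al. (2018) observed that a leave-one-out mean reveals the omitted label. Austin et al. (2024) studied the same effect in cross-validation. Our examples start from this observation. The remedies discussed in those papers change the split, by holding out, ordering or rebalancing. Recent work on leakage in label propagation also relies on partitioning (Hu et al., 2025). We show that changing the split cannot give a general guarantee.

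For features that do not depend on the labels, the distribution-free rate $d/n$ is classical (Forster & Warmuth, 2002; Mourtada et al., 2021). Chen et al. (2026) prove oracle inequalities for graph networks without label inputs, with a factor depending on the receptive field. Hold-out aggregation competes with predictors built from a subsample (Maillard et al., 2019). Bellec (2018) aggregates affine estimators without splitting, under Gaussian noise and an operator-norm condition. We know of no earlier guarantee for (1) against unrestricted weights on arbitrary graphs.

## 3 Where Label Splitting Fails

Both examples have one feature and one channel of $\pm1$ labels, so $W=(\theta,w)$ consists of two scalars. All proofs are in Appendix A.

### 3.1 Every Splitting Probability

Let $n$ be even and let $y\in\{\pm1\}^n$ be balanced. Join each pair $i\ne j$ independently with probability $\rho(1+\mu y_iy_j)$, where $\rho\le1/2$. Take $P=S^L$ for a fixed $L$. The feature is the vector $v$ of square roots of the degrees, scaled so that $\|v\|^2=n$. It satisfies $Sv=v$ and acts as a bias term.

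**Theorem 1.** *Suppose that $\sqrt{\log n/(\rho n)}\ll\mu\ll n^{-1/L}$. With probability tending to one, the following hold.*

*(a) $\min_WR(W)=o(1)$.*

*(b) Under squared loss, uniformly over all unbiased splitting rules and all $W$,*

$$R(W)\ge 1-o(1)\cdot\big(1+\mathcal L(W)\big).$$

*More generally, let $\varphi\ge0$ be a fixed convex function with $\varphi'(0)<0$. If both $R$ and $\mathcal L$ use the loss $\varphi(y_if_i)$, then (b) holds with leading term $\varphi(0)$.*

The zero weights have $\mathcal L=1$. Hence every minimizer of $\mathcal L$ has $\mathcal E\ge1-o(1)$, even if $\alpha$ is tuned on the test labels. Adding weight decay does not change this. The last statement of the theorem covers binary cross-entropy.

**Remark 1.** One may take $\rho=1/2$, $\mu=n^{-2/5}$ and $L=3$, the depth of the SGC model in the experiments of Wang et al. Average degree $n^a$ is possible for any $a\in(0,1)$ by taking $L>2/a$.

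**Remark 2.** Removing label $i$ shifts every prediction by about $-wy_i/n$, whereas the useful signal at node $i$ is about $w\mu^Ly_i/2$. The shift dominates and has the opposite sign. The stochastic objective is at least the self-excluded one, as Wang et al. showed, so it inherits the failure. In this example the trick itself causes the harm: the proof also shows that least squares with *no* masking has test error $o(1)$.

### 3.2 Every Splitting Rule

One might try to cancel the shift by holding out equally many nodes from each class, or by some more elaborate balancing. The next example rules this out.

**Theorem 2.** *For each even $n\ge4$, fix a finite set $\Sigma_n$ of positive numbers. There are weighted graphs with $P=S$ and $d=c=1$ for which the following hold with probability tending to one.*

*(a) $\min_WR(W)=o(1)$.*

*(b) For every splitting rule with $s\in\Sigma_n$, every $W$ with squared-loss objective $\mathcal L(W)\le n$ has $R(W)\ge1-o(1)$.*

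**Remark 3.** The set $\Sigma_n$ can contain $1$, all ratios $|T|/|A|$, and the reciprocals of any grid of values of $\alpha$. The theorem therefore covers unrescaled masking, stratified folds, random-order masking and splits chosen using the test labels. In exchange, it uses a far weaker class signal than Theorem 1.

## 4 How Much Can Be Recovered

The good weights in these examples are large and depend on $T$. One could suspect that the benchmark is too strong for any learner. We now show that it is always attainable.

We allow a slightly larger family of models. Let $Z\in\mathbb R^{n\times d}$ be known, and let $\Phi_j\in\mathbb R^{n\times K}$ be a known function of $j$ and $y_j$, where $K\ge1$. Consider

$$ZW_x+U_AW_y,\qquad U_A=\sum_{j\in A}\Phi_j. \tag{2}$$

Model (1) is the case $Z=PX$, $\Phi_j=Pe_jy_j^\top$, $K=c$. Using $h$ propagation matrices with separate label weights gives $K=hc$.

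### 4.1 Self-exclusion with Refitting

Let $D_A$ be the diagonal matrix that zeroes the rows in $A$. Let $\mathcal V$ be the column space of $D_T[Z,U_T]$, with orthogonal projector $\Pi_{\mathcal V}$. The best test predictions are $\Pi_{\mathcal V}Y$. The learner knows $\mathcal V$, so it only has to estimate the correlations $f^\top Y$ for $f\in\mathcal V$.

For a matrix $B$ with singular values $\sigma_l$, define the *effective dimension*

$$\operatorname{ed}(B)=\sum_l\frac{\sigma_l^2}{1+\sigma_l^2}.$$

Fix $\varepsilon>0$ such that every nonzero squared singular value of $D_T[Z,U_T]$ is at least $K\varepsilon$, for each of the finitely many training sets and labelings. Put $k=K+C_0K(1+\log n)$, where $C_0$ is the absolute constant in Lemma 1 of Appendix A.3.

**Step 1: partition.** Using fair coins, split $T$ into $J,J'$ and the test nodes into $N,N'$. Each node then lies in one of these four sets, uniformly and independently.

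**Step 2: scale the label weights.** Let $\Pi$ project onto the vectors that are supported on $N$ and orthogonal to the columns of $Z$. For $w\in\mathbb R^K$, let $B(w)$ have columns $\Pi\Phi_jw$ for $j\notin N$. Let $B_J(w)$ keep only the columns in $J$, which are observed. The set

$$\mathcal K=\{w:\ \varepsilon\|w\|^2\le1,\ \operatorname{ed}(B_J(w))\le k\}$$

is compact and contains a neighborhood of zero. Choose $G=[g_1,\dots,g_K]$ with columns in $\mathcal K$ to maximize $|\det G|$. Ties are broken by a fixed rule, so $G$ depends only on $N$, $J$ and $Y_J$.

**Step 3: exclude and refit.** For $A\subseteq T$, define the enlarged design

$$\Psi(A)=D_A\big[\,Z/\sqrt\varepsilon,\ \ U_AG,\ \ \mathbf 1_{1\in A}\Phi_1G,\ \dots,\ \mathbf 1_{n\in A}\Phi_nG\,\big].$$

Given $f\in\mathcal V$, let $(\theta,w)$ be the minimum-norm solution of $D_T(Z\theta+U_Tw)=f$. Put $\xi(f)=(\sqrt\varepsilon\,\theta,G^{-1}w,0)$, so that $\Psi(T)\xi(f)=f$. For $j\in J'$, set

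$$\xi^{(j)}=\arg\min_\xi\ \|\Psi(T\setminus j)\xi-f\|^2+\|\xi-\xi(f)\|^2,\qquad f^{(j)}=\big(\Psi(T\setminus j)\xi^{(j)}\big)_j. \tag{3}$$

In words, we remove label $j$, adjust the weights to restore the test predictions, and only then predict node $j$.

**Step 4: combine.** Since $f^{(j)}$ is linear in $f$, there is a unique $H\in\mathbb R^{n\times c}$ with columns in $\mathcal V$ such that

$$f^\top H=\sum_{j\in J'}f^{(j)}y_j^\top\qquad\text{for all }f\in\mathcal V.$$

Obtain $H'$ by repeating the construction with $(N,J)$ and $(N',J')$ exchanged. If necessary, scale $H+H'$ down to Frobenius norm $\sqrt n$, and call the result $\widehat Y$. Output weights $\widehat W$ whose test predictions are $\widehat Y$.

### 4.2 The Minimax Rate

**Theorem 3.** *There is an absolute constant $C$ such that, for every model (2) and every labeling,*

$$\mathbb E\,\mathcal E(\widehat W)\le C\,\frac{d+K^2\log n}{n}.$$

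*Conversely, for $d\le n$, every learner has expected excess error at least $d/n$ on some instance of (1) with $c=1$.*

**Remark 4.** The bound does not involve the degrees, the depth, the norm of $P$ or the size of the weights. On the instances of Section 3 it is $O(\log n/n)$, against $1-o(1)$ for the label trick.

**Remark 5.** The theorem is a statistical statement. For $K=1$, Step 2 is a monotone one-dimensional search, but we make no efficiency claim for large $K$. We do not know whether $K^2\log n$ can be replaced by $K$.

### 4.3 Nonlinear Extensions

Wang et al. also treat arbitrary networks in the limit $\alpha\to1$. Theorem 3 has no counterpart in that generality, even if only a linear output layer is trained.

**Theorem 4.** *There is $\gamma>0$ such that, for all large $n$, some fixed map $F:\{0,\pm1\}^n\to[-1,1]^{n\times2}$ has the following property. For every learner, with unrestricted test predictions, there is a labeling $y\in\{\pm1\}^n$ on which its expected excess error over the model $\{F(y_T)w:w\in\mathbb R^2\}$ is at least $\gamma n^{-1/3}$.*

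Since its domain is finite, $F$ can be computed by a frozen message-passing network on the complete graph with node identifiers.

## 5 Conclusion

The description of the label trick as regularized self-exclusion cannot be strengthened to a general guarantee against the best weights of the model. Changing the splitting probability or the splitting rule does not remove the obstacle. For linear propagation, refitting after each exclusion does remove it, and the minimax excess error is $\Theta(d/n)$ whenever $c^2\log n\le d\le n$.

## References

- Alaoui, A. and Mahoney, M. (2015). Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*.
- Austin, G., Pe'er, I. and Korem, T. (2024). Distributional bias compromises leave-one-out cross-validation. arXiv:2406.01652.
- Awerbuch, B. and Kleinberg, R. (2004). Adaptive routing with end-to-end feedback. *STOC*.
- Bellec, P. (2018). Optimal bounds for aggregation of affine estimators. *Annals of Statistics*.
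- Chen, J., Donnat, C., Klopp, O. and Schmidt-Hieber, J. (2026). Semi-supervised learning on graphs using graph neural networks. arXiv:2602.17115.
- Forster, J. and Warmuth, M. (2002). Relative expected instantaneous loss bounds. *JCSS*.
- Hu, J. et al. (2025). Echoless label-based pre-computation for memory-efficient heterogeneous graph learning. arXiv:2511.11081.
- Maillard, G., Arlot, S. and Lerasle, M. (2019). Aggregated hold-out. arXiv:1909.04890.
- Matoušek, J. (2002). *Lectures on Discrete Geometry*. Springer.
- Meyer, R., Musco, C., Musco, C. and Woodruff, D. (2021). Hutch++: Optimal stochastic trace estimation. *SOSA*.
- Mourtada, J., Vaškevičius, T. and Zhivotovskiy, N. (2021). Distribution-free robust linear regression. arXiv:2102.12919.
- Privault, N. (2008). Stochastic analysis of Bernoulli processes. *Probability Surveys*.
- Prokhorenkova, L. et al. (2018). CatBoost: Unbiased boosting with categorical features. *NeurIPS*.
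- Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*.
- Shi, Y. et al. (2020). Masked label prediction: Unified message passing model for semi-supervised classification. arXiv:2009.03509.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
- Wang, Y. et al. (2021a). Bag of tricks for node classification with graph neural networks. arXiv:2103.13355.
- Wang, Y. et al. (2021b). Why propagate alone? Parallel use of labels and features on graphs. arXiv:2110.07190.

## A Proofs

### A.1 Proof of Theorem 1

Put $\nu=\sqrt{\log n/(\rho n)}$. The adjacency matrix has mean $\rho(\mathbf 1\mathbf 1^\top+\mu yy^\top)-\rho(1+\mu)I$. By the Chernoff and matrix Bernstein inequalities (Tropp, 2012), the following hold with probability tending to one:

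- all degrees are $\rho n(1+O(\nu))$;
- the adjacency matrix is within $O(\sqrt{\rho n\log n})$ of its mean in operator norm;
- each class has $(1+o(1))n/4$ nodes in each of $T$ and $T^c$.

We work on this event. Then $v_i=1+O(\nu)$, and $S_0=S-vv^\top/n$ satisfies $S_0v=0$ and $\|S_0-\mu yy^\top/n\|=O(\nu)$. Hence, with $\delta=\mu^L=o(1/n)$ and $Q=(S_0/\mu)^L$,

$$P=vv^\top/n+\delta Q,\qquad \|Q-yy^\top/n\|=O(\nu/\mu)=o(1).$$

In particular, $P_{ii}=(1+o(1))/n$ uniformly in $i$. The vector $h=2Qy_T$ satisfies $\|h-y\|=o(\sqrt n)$, and

$$f(y_T;W)=av+bh,\qquad a=\theta+w\,v^\top y_T/n,\quad b=w\delta/2.$$

Taking $(a,b)=(0,1)$ proves (a).

The unmasked least-squares solution has training residual at most $\|h-y\|$. So $av+(b-1)h$ has norm $o(\sqrt n)$ on $T$. The Gram matrix of $v,h$ on $T$ is $\frac n2(I+o(1))$, which forces $(a,b)=(0,1)+o(1)$. This proves the claim in Remark 2.

For (b), it suffices to treat general $\varphi$, since squared loss is $\varphi(z)=(1-z)^2$. On each set $\Omega\in\{T,T^c\}$, define probability weights

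$$\pi_i\propto\frac1{v_i\,|\{j\in\Omega:y_j=y_i\}|}.$$

Then $\pi_i=(2+o(1))/n$ uniformly, $\sum_\Omega\pi_iy_iv_i=0$, and $\sum_\Omega\pi_iy_ih_i=1+o(1)$.

Under an unbiased rule, the conditional mean of the prediction at $i$ is $\bar f_i=av_i+bh_i-wP_{ii}y_i$. Therefore

$$\sum_{i\in T}\pi_iy_i\bar f_i=-\kappa w/n,\qquad \sum_{i\notin T}\pi_iy_if(y_T;W)_i=\kappa'w\delta/2,$$

where $\kappa,\kappa'=1+o(1)$ depend on neither $W$ nor the rule. Let $\beta=-\varphi'(0)>0$, so that $\varphi(z)\ge\varphi(0)-\beta z$. Two applications of Jensen's inequality give, for large $n$,

$$\mathcal L(W)\ge\frac1{|T|}\sum_{i\in T}\varphi(y_i\bar f_i)\ge\frac12\varphi(-\kappa w/n)\ge\frac{\beta\kappa w}{2n}.$$

Thus $\beta w\le3n\mathcal L(W)$. Jensen's inequality on the test nodes now gives

$$R(W)\ge(1-o(1))\,\varphi(\kappa'w\delta/2)\ge(1-o(1))\big(\varphi(0)-2n\delta\,\mathcal L(W)\big).$$

Since $n\delta\to0$, this proves (b). ∎

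### A.2 Proof of Theorem 2

Fix a balanced $y\in\{\pm1\}^n$. We choose $v$ with $\|v\|^2=n$, $\|v-\mathbf 1\|_\infty\le1/n$ and $\sum_iy_iv_i^2=0$, such that

$$g=\min\big\{|v^\top(sy_A-y_T)|:\ A\subsetneq T\subseteq[n],\ s\in\Sigma_n\big\}>0.$$

To see that this is possible, note that each vector $sy_A-y_T$ is nonzero, so only finitely many hyperplanes must be avoided. Near $\mathbf 1$, the cone $\sum_iy_iv_i^2=0$ is a smooth hypersurface. No open piece of it lies in a hyperplane, because a nondegenerate quadratic form in $n\ge4$ variables cannot vanish on one. So suitable points exist arbitrarily close to $\mathbf 1$, and we rescale one of them.

Let $s_*=\max(\Sigma_n\cup\{1\})$ and $\delta=\min(1,g)/(n^3s_*)$. Give each pair $i,j$, including $i=j$, the weight $v_i^2v_j^2(1+\delta y_iy_j)$. Node $i$ has degree $nv_i^2$. With $u_i=v_iy_i$, we obtain

$$S=(vv^\top+\delta uu^\top)/n,\qquad Sv=v.$$

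Take $X=v$. On input $x$, the prediction satisfies

$$f(x;W)_i/v_i=\theta+w\,v^\top x/n+w\delta y_i\,u^\top x/n. \tag{4}$$

Assume that each class has $(1+o(1))n/4$ nodes in $T$, which holds with probability tending to one. Since $u^\top y_T=\sum_{j\in T}v_j>0$, some weights give $f(y_T;W)=u$. This proves (a).

For (b), suppose that $\mathcal L(W)\le n$. We may assume that $R(W)\le1$. Some triple $(i,A,s)$ then has $|f(sy_A;W)_i|\le1+\sqrt n$, and any test node $i'$ has $|f(y_T;W)_{i'}|\le1+\sqrt n$. Subtract the two instances of (4). Since $v_i,v_{i'}\ge1/2$ and $|u^\top x|/n\le s_*$ for both inputs,

$$|w|\,(g/n-2\delta s_*)\le4(1+\sqrt n).$$

The bracket is at least $g/(2n)$, so $|w|\delta\le8(1+\sqrt n)/n^2$. By (4), the test predictions are uniformly within $o(1)$ of a multiple of $v$. On the test nodes, $v$ and $y$ are asymptotically orthogonal. Hence $R(W)\ge1-o(1)$. ∎

### A.3 Proof of Theorem 3

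The proof uses ridge leverage scores (Alaoui & Mahoney, 2015), and the matrix $G$ is a barycentric spanner (Awerbuch & Kleinberg, 2004). Treating a few dominant directions separately from a small remainder is similar in spirit to deflation in trace estimation (Meyer et al., 2021).

Define

$$\Lambda(B)=B^\top(I+BB^\top)^{-1}B=I-(I+B^\top B)^{-1}.$$

Its diagonal entries are the *leverages* of the columns of $B$, and its trace is $\operatorname{ed}(B)$. We use three elementary facts.

- **(E1)** $0\preceq\Lambda(B)\preceq I$ and $\Lambda(B)\preceq B^\top B$. Also $\operatorname{ed}(B)=\operatorname{ed}(B^\top)\le\operatorname{rank}B$.
- **(E2)** If an orthogonal projector $\Pi_0$ has an $r$-dimensional kernel, then $\operatorname{ed}(B)-r\le\operatorname{ed}(\Pi_0B)\le\operatorname{ed}(B)$, by interlacing. In particular, deleting rows or columns cannot increase $\operatorname{ed}$.
- **(E3)** Deleting columns decreases $BB^\top$, so it cannot decrease the remaining leverages. Hence $\operatorname{ed}(B\operatorname{diag}x)\ge\sum_jx_j\Lambda(B)_{jj}$ for binary $x$, and $\operatorname{ed}([B,B'])\le\operatorname{ed}(B)+\operatorname{ed}(B')$.

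**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Let $B(w)$ have at most $n$ columns and entries affine in $w\in\mathbb R^p$. Let $x$ have independent Bernoulli$(q)$ entries, where $q\in[1/3,2/3]$. With probability at least $1-1/n$, every $w$ satisfies*

$$\operatorname{ed}(B(w))\le C_0\Big(\min\big\{\operatorname{ed}(B(w)\operatorname{diag}x),\ \|B(w)(x-q\mathbf 1)\|^2\big\}+p\log n\Big).$$

*Proof.* Write $z=x-q\mathbf 1$. By (E1) and (E3), the two terms in the minimum are at least

$$\sum_jx_j\Lambda_{jj}\qquad\text{and}\qquad z^\top\Lambda z, \tag{5}$$

respectively, where $\Lambda=\Lambda(B(w))$. Fix $w$ and put $t=\operatorname{tr}\Lambda$. The means in (5) are at least $t/3$ and $2t/9$. The Hanson–Wright inequality (Rudelson & Vershynin, 2013) gives, for an absolute $\gamma_1>0$,

$$\Pr\big(|z^\top\Lambda z-\mathbb Ez^\top\Lambda z|>u\big)\le2\exp\big(-\gamma_1\min\{u^2/\|\Lambda\|_F^2,\ u/\|\Lambda\|\}\big).$$

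Here $\|\Lambda\|_F^2\le t$ and $\|\Lambda\|\le1$. Together with the Chernoff bound, this shows that both quantities in (5) are at least $t/9$, except with probability $3e^{-\gamma_2t}$ for an absolute $\gamma_2>0$.

We now make this uniform in $w$. For all $i,j$ and all integers $|l|\le n^2$, the function

$$\det\big(I+B(w)^\top B(w)\big)\,\big(\Lambda(B(w))_{ij}-l/n^2\big)$$

is a polynomial in $w$ of degree at most $2n$, and its first factor is positive. Any $m$ polynomials of degree at most $D$ in $p$ variables have at most $(50Dm)^p$ sign patterns (Matoušek, 2002, Theorem 6.2.1). These signs therefore partition $\mathbb R^p$ into $n^{O(p)}$ classes. Within a class, each entry of $\Lambda$ varies by at most $n^{-2}$. So the trace and both quantities in (5) vary by at most $1$.

Choose a representative of each class. Take a union bound over the representatives with $t\ge C_1p\log n$, for a large absolute constant $C_1$. This proves the claim for their classes. In the other classes, $\operatorname{ed}(B(w))\le C_1p\log n+1$ and the claim is immediate. ∎

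For a matrix $\Psi$ with $n$ rows, let $\Pi_\Psi$ be the orthogonal projector onto the subspace of all pairs $(\Psi\xi,\xi)$. Let $M(A)$ consist of the first $n$ columns of $\Pi_{\Psi(A)}$. The upper left block of $\Pi_\Psi$ is $\Psi(I+\Psi^\top\Psi)^{-1}\Psi^\top$, so

$$\|M(A)\|_F^2=\operatorname{ed}(\Psi(A)).$$

For $f\in\mathcal V$, write $\tilde f=(f,\xi(f))$. This vector lies in the range of $\Pi_{\Psi(T)}$, so $\tilde f^\top M(T)=f^\top$. Problem (3) projects $\tilde f$ onto the range of $\Pi_{\Psi(T\setminus j)}$, so $f^{(j)}=\tilde f^\top M(T\setminus j)e_j$. Consequently,

$$f^\top(H-\Pi_{\mathcal V}Y_{N'})=\tilde f^\top\Delta,\qquad \Delta=\sum_{j\in J'}M(T\setminus j)e_jy_j^\top-M(T)Y_{N'}. \tag{6}$$

Lemmas 2 and 3 bound $\Delta$, and Lemma 4 bounds $\tilde f$.

**Lemma 2.** $\mathbb E\|\Delta\|_F^2\le14\,\mathbb E\operatorname{ed}(\Psi(T))$.

*Proof.* Condition on $N$ and $J$, which fixes $G$. For each remaining node, put $\sigma_i=1$ if $i\in J'$ and $\sigma_i=-1$ if $i\in N'$. These are independent fair signs, and all sums below run over these nodes. We have

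$$\Delta=\sum_i\sigma_ia_i,\qquad a_i=M(T\setminus i)e_iy_i^\top,$$

where $a_i$ does not depend on $\sigma_i$.

Let $\partial_j$ denote half the difference between the values at $\sigma_j=1$ and $\sigma_j=-1$. For $i\ne j$, expanding $a_i$ in $\sigma_j$ and $a_j$ in $\sigma_i$ gives

$$\mathbb E\,\sigma_i\sigma_j\langle a_i,a_j\rangle=\mathbb E\langle\partial_ja_i,\partial_ia_j\rangle.$$

This is the computation behind the discrete Skorokhod isometry (see Privault, 2008). It implies

$$\mathbb E\|\Delta\|_F^2\le\sum_i\mathbb E\|a_i\|_F^2+\sum_{i\ne j}\mathbb E\|\partial_ja_i\|_F^2.$$

Fixing one sign multiplies the expectation of a nonnegative function by at most $2$. Since $\|y_i\|\le1$,

$$\mathbb E\|\Delta\|_F^2\le2\,\mathbb E\|M(T)\|_F^2+\frac12\sum_j\mathbb E\|M(T\cup j)-M(T\setminus j)\|_F^2. \tag{7}$$

The range of $\Pi_\Psi$ has the orthonormal basis $\binom{\Psi}{I}(I+\Psi^\top\Psi)^{-1/2}$. Its orthogonal complement has the orthonormal basis $\binom{I}{-\Psi^\top}(I+\Psi\Psi^\top)^{-1/2}$. For two matrices of the same shape the projectors have equal rank, so

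$$\begin{aligned}\|\Pi_\Psi-\Pi_{\Psi'}\|_F^2&=2\|(I-\Pi_{\Psi'})\Pi_\Psi\|_F^2\\&=2\big\|(I+\Psi'\Psi'^\top)^{-1/2}(\Psi-\Psi')(I+\Psi^\top\Psi)^{-1/2}\big\|_F^2.\end{aligned} \tag{8}$$

Let $r_j(A)$ be the leverage of row $j$ of $\Psi(A)$, that is, of column $j$ of its transpose. Let $\tau_j(A)$ be the total leverage of the block of $K$ columns belonging to node $j$. Both $\sum_jr_j(A)$ and $\sum_j\tau_j(A)$ are at most $\operatorname{ed}(\Psi(A))$.

Pass from $\Psi(T\setminus j)$ to $\Psi(T\cup j)$ in two steps.

1. Zero row $j$. Dropping the left factor in (8), which is a contraction, bounds the squared change of the projector by $2r_j(T\setminus j)$.
2. Add $D_{T\cup j}\Phi_jG$ both to the block containing $U$ and to the block of node $j$. Dropping the right factor in (8) bounds the squared change by $4\tau_j(T\cup j)$.

Hence

$$\|M(T\cup j)-M(T\setminus j)\|_F^2\le4r_j(T\setminus j)+8\tau_j(T\cup j).$$

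Releasing the sign $\sigma_j$ costs another factor of $2$, so the sum in (7) is at most $24\,\mathbb E\operatorname{ed}(\Psi(T))$. The total constant is $2+12=14$. ∎

**Lemma 3.** $\mathbb E\operatorname{ed}(\Psi(T))=O(d+K^2\log n)$.

*Proof.* Given $N$, the set $J$ is a Bernoulli$(1/3)$ sample of the columns of the matrix $B(w)$ from Step 2. Each $g_l$ lies in $\mathcal K$. By Lemma 1, with probability at least $1-1/n$,

$$\operatorname{ed}(B(g_l))\le C_0(k+K\log n)\qquad\text{for all }l.$$

Let $\Psi_N$ consist of the rows of $\Psi(T)$ in $N$. The range of $\Pi$ has codimension at most $d$ in $\mathbb R^N$. In $\Pi\Psi(T)$, the $Z$ block vanishes and the $U$ block has rank at most $K$. The other nonzero columns regroup into column submatrices of $B(g_1),\dots,B(g_K)$. By (E1)–(E3),

$$\operatorname{ed}(\Psi_N)\le d+K+\sum_l\operatorname{ed}(B(g_l))=O(d+K^2\log n).$$

Given $T$, the set $N$ is a Bernoulli$(1/2)$ sample of the test rows of $\Psi(T)$, and all other rows vanish. Apply Lemma 1 to the transpose of the test rows, viewed as an affine function of the $K^2$ entries of $G$. The conclusion holds for all $G$, including the one chosen in Step 2. So, with probability at least $1-1/n$,

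$$\operatorname{ed}(\Psi(T))\le C_0\big(\operatorname{ed}(\Psi_N)+K^2\log n\big).$$

On the two exceptional events, use $\operatorname{ed}(\Psi(T))\le n$. ∎

**Lemma 4.** *With probability at least $1-1/n$, every $f\in\mathcal V$ satisfies $\|\tilde f\|^2\le3\|f\|^2$.*

*Proof.* Condition on $N$. The indicator $x$ of $T$ on the nodes outside $N$ has independent Bernoulli$(2/3)$ entries. Let $\Pi'$ project onto the orthogonal complement of $\{B(w)\mathbf 1:w\in\mathbb R^K\}$. This projector does not depend on $x$, and its kernel has dimension at most $K$. Work on the event of Lemma 1 for the family $\Pi'B(w)$.

Let $(\theta,w)$ be the minimum-norm coefficients of $f$. By the choice of $\varepsilon$,

$$\|f\|^2\ge K\varepsilon(\|\theta\|^2+\|w\|^2). \tag{9}$$

Since $\|\tilde f\|^2=\|f\|^2+\varepsilon\|\theta\|^2+\|G^{-1}w\|^2$, it suffices to prove $\|G^{-1}w\|^2\le\|f\|^2$.

Assume $w\ne0$. Both constraints defining $\mathcal K$ are continuous and monotone along rays. We may therefore rescale $f$ so that $w\in\mathcal K$ and one constraint is tight. By Cramer's rule and the maximality of $|\det G|$, every entry of $G^{-1}w$ is at most $1$ in absolute value. It remains to show that $\|f\|^2\ge K$.

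If $\varepsilon\|w\|^2=1$, this follows from (9).

Otherwise $\operatorname{ed}(B_J(w))=k$, and (E2) gives $\operatorname{ed}(\Pi'B(w))\ge k-K$. Since $\Pi D_T=\Pi$ and $\Pi Z=0$, we have $\Pi f=B(w)x$. Since $\Pi'B(w)\mathbf 1=0$, Lemma 1 gives

$$\|f\|^2\ge\big\|\Pi'B(w)(x-\tfrac23\mathbf 1)\big\|^2\ge\frac{k-K}{C_0}-K\log n=K.\qquad∎$$

**The upper bound.** On the event of Lemma 4, the linear map $f\mapsto\tilde f$ has norm at most $\sqrt3$. By (6), its adjoint sends $\Delta$ to $H-\Pi_{\mathcal V}Y_{N'}$, column by column. Hence

$$\|H-\Pi_{\mathcal V}Y_{N'}\|_F^2\le3\|\Delta\|_F^2.$$

The symmetric statement holds for $H'$ and $Y_N$. Vectors in $\mathcal V$ vanish on $T$, so $\Pi_{\mathcal V}Y=\Pi_{\mathcal V}Y_N+\Pi_{\mathcal V}Y_{N'}$.

The final scaling is the projection onto a ball that contains $\Pi_{\mathcal V}Y$. It cannot increase the error, and it ensures that $\|\widehat Y-\Pi_{\mathcal V}Y\|_F^2\le4n$ always. The two events of Lemma 4 fail with total probability at most $2/n$. By Pythagoras and Lemma 2,

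$$\mathbb E\,\mathcal E(\widehat W)=\frac2n\,\mathbb E\|\widehat Y-\Pi_{\mathcal V}Y\|_F^2\le\frac2n\Big(4\cdot3\cdot14\;\mathbb E\operatorname{ed}(\Psi(T))+8\Big).$$

Lemma 3 completes the bound.

**The lower bound.** Let $P=I$ and $X=[e_1,\dots,e_d]$, and draw $y$ uniformly from $\{\pm1\}^n$. Any learner has expected squared error at least $1$ at each test node. The best weights have error $0$ at the test nodes among $1,\dots,d$, and error $1$ at the other test nodes. The average excess is therefore at least $(2/n)(d/2)=d/n$, so some fixed labeling has at least this excess. Padding the labels with zero channels gives the same bound for every $c$. ∎

### A.4 Proof of Theorem 4

Choose an even $b\in[n^{2/3},n^{2/3}+2]$ and form $\lfloor n/b\rfloor$ disjoint blocks of $b$ nodes. Leftover nodes have label $+1$. Independently for each block, draw a uniform matrix $\Gamma\in\mathbb F_2^{b\times b/2}$ and a uniform vector $x\in\mathbb F_2^{b/2}$. Give the block the labels $y_i=(-1)^{(\Gamma x)_i}$.

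Call a block *critical* if three conditions hold:

1. It contains exactly $b/2-1$ training nodes.
2. Their rows of $\Gamma$ are linearly independent, and hence annihilate a unique $x_0\ne0$.
3. The vector $\Gamma x_0$ has at least $b/4$ nonzero entries.

The successive conditional probabilities are $\Omega(b^{-1/2})$, at least $1/2$, and at least $1/2$. Blocks are independent and $\lfloor n/b\rfloor b^{-1/2}=\Omega(1)$. So some block is critical with probability at least an absolute constant $\gamma_0>0$. Fix matrices $\Gamma$ for which this bound holds over the choice of $T$.

Let $m$ be the posterior mean of $y$ given $y_T$. The first critical block has exactly two labelings consistent with $y_T$. They are equally likely, and they differ exactly on the support of $\Gamma x_0$, which consists of test nodes. Let $u$ equal the lexicographically first of them on that support, and zero elsewhere. If no block is critical, put $u=0$. Define $F(y_T)=[m,u]$.

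On the support of $u$, we have $m=0$ and $y=\pm u$ with one common sign. One of the weight vectors $(1,\pm1)$ therefore has total squared test error

$$\sum_{i\notin T}(y_i-m_i)^2-\|u\|^2.$$

Every learner has expected total squared test error at least $\mathbb E\sum_{i\notin T}(y_i-m_i)^2$. Its average excess is thus at least

$$\frac2n\,\mathbb E\|u\|^2\ge\frac{\gamma_0b}{2n}\ge\frac{\gamma_0}{2}\,n^{-1/3}.$$

Some fixed labeling has at least this excess. ∎
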